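# Tyler's estimator and the sample covariance matrix of dependent Gaussian cores: limit laws and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Drašković and Pascal found the limit law of the difference between Tyler's estimator and the sample covariance matrix (SCM) of the Gaussian cores of the data, for $N$ independent observations of fixed dimension $m$. We remove the independence assumption. The cores are stationary, with separable space-time covariance and temporal correlations $r_k=O(k^{-D})$, and $m$ may grow up to $N^{\min(D,1)}/\log^5N$. If $D>1/4$ and $m=o(N^{4D-1})$, then, after matching scales, linear statistics of the difference are asymptotically Gaussian at rate $(mN)^{-1/2}$, with an explicit variance. This covers long-memory models in which neither estimator is $\sqrt N$-consistent. For $r_k\sim c_*k^{-D}$ and in the same range of dimensions, both conditions are necessary. When $m\to\infty$ and $D\ne1/4$, we also identify the non-Gaussian limit beyond the threshold.

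**Index Terms**—Tyler's estimator, sample covariance matrix, complex elliptically symmetric distributions, long-range dependence, Wiener chaos

## I. INTRODUCTION

Adaptive processing usually starts from an estimated covariance matrix. For Gaussian data, the SCM has a well-understood distribution. For heavy-tailed data, Tyler's estimator [3] is often preferred, since its law is the same for all complex elliptically symmetric (CES) distributions with a given scatter matrix [4]. It is defined only implicitly, however, which makes it harder to analyze.

Drašković and Pascal [1] compared Tyler's estimator with the SCM of the Gaussian vectors, or cores, that generate the observations. They showed that the difference is asymptotically Gaussian, with variance of order $1/(mN)$, and later treated other M-estimators [2]. In growing dimension, Dümbgen [5] obtained expansions of Tyler's estimator. Spectral-norm comparisons with the SCM for $m$ proportional to $N$ are given in [6], [7], and finite-sample error bounds in [8], [9]. All these works assume independent observations.

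Successive snapshots are often correlated. A fixed-dimensional theory of M-estimators for dependent data is developed in [10]. Under long memory, the SCM itself has a slower rate and a non-Gaussian limit [11]. For scalar Gaussian series with long memory, robust and classical estimators can share their leading term. This was shown for location by Beran [12], with higher-order expansions by Koul and Surgailis [13], and for scale by Lévy-Leduc et al. [14].

We establish such a cancellation for Tyler's estimator and determine what remains after it. The model has stationary cores with separable covariance, correlations $O(k^{-D})$ and $m\le N^{\min(D,1)}/\log^5N$. Two terms compete. The first is linear in the empirical distribution and has Hermite rank four. The second is quadratic in the error of the SCM. Their balance gives the threshold $m\asymp N^{4D-1}$. The theorem of [1] is the case of zero temporal correlation and fixed $m$.

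Section II describes the model and the tools. Section III states and proves the results, Section IV gives examples, and Section V concludes.

We write $\|\cdot\|$ for operator norms, $\|\cdot\|_F$ for the Frobenius norm, $K$ for the commutation matrix, and $Z^\circ=Z-(\operatorname{tr}Z/m)I$. Sample averages are $\langle a_n\rangle=N^{-1}\sum_{n\le N}a_n$. A *test matrix* is a deterministic traceless Hermitian $A$ with $\|A\|_F=1$, which may depend on $N$. For matrices, $O_P$ and $o_P$ refer to $\|\cdot\|_F$. Constants in $\lesssim$ and $\asymp$ do not depend on $m$ or $N$. "W.h.p." means with probability tending to one. Limits are taken as $N\to\infty$, possibly along a subsequence.

## II. BACKGROUND

### A. CES samples with dependent cores

Let $(r_k)_{k\in\mathbb Z}$ be a fixed autocorrelation sequence with $r_0=1$, and let $R=(r_{j-i})_{i,j\le N}$. Let $G$ be an $m\times N$ matrix of independent $\mathbb CN(0,1)$ entries, and let $M$ be positive definite. Set
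$$X=[x_1,\dots,x_N]=GR^{1/2},\qquad z_n=\tau_nM^{1/2}x_n/|x_n|.$$
The $z_n$ are the observations and the $M^{1/2}x_n$ are their cores. The $\tau_n$ are arbitrary nonzero random scalars. If $\tau_n>0$ is independent of $x_n$, then $z_n$ is CES with scatter matrix $M$. The model of [1] has $R=I$.

Throughout the paper we assume, for some $D>0$ and all large $N$,
$$|r_k|\le C(1+|k|)^{-D}\ \ (k\in\mathbb Z),\qquad 2\le m\le N^{\min(D,1)}/\log^5N. \tag{A}$$
Define
$$\delta_p=\frac1N\sum_{k=1}^Nk^{-pD},\qquad \omega=m\delta_2+\sqrt{m\delta_4}.$$
Thus $\delta_p$ has order $N^{-pD}$, $N^{-1}\log N$ or $N^{-1}$ according as $pD<1$, $pD=1$ or $pD>1$. Assumption (A) and Chebyshev's sum inequality give
$$\max_i\sum_{j\le N}|r_{j-i}|^p\lesssim N\delta_p,\quad \delta_p\delta_q\le\delta_{p+q},\quad m\delta_1\to0,\quad \omega\log^2N\to0. \tag{1}$$

### B. Sample covariance matrix

The SCM of the cores is $\widehat M_{SCM}=M^{1/2}SM^{1/2}$, where
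$$S=XX^H/N=\sum_j\mu_jg_jg_j^H.$$
Here $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $R/N$, and the $g_j$ are independent $\mathbb CN(0,I)$ vectors. Put $\Delta=S-I$. Since $\sum\mu_j=1$, $\mu_1\lesssim\delta_1$ and $\sum\mu_j^2\lesssim\delta_2$,
$$\mathbb E\|\Delta\|_F^2\lesssim m^2\delta_2,\qquad \mathbb E(\operatorname{tr}\Delta)^2\lesssim m\delta_2. \tag{2}$$
Bernstein's inequality on a $1/4$-net of the sphere yields
$$\mathbb P(\|\Delta\|>t)\le2\cdot9^{2m}e^{-ct^2/\delta_1},\qquad 0<t\le1. \tag{3}$$
In particular, $\|\Delta\|\to0$ in probability.

### C. Tyler's estimator

Tyler's estimator solves
$$\widehat M_{FP}=\frac mN\sum_{n=1}^N\frac{z_nz_n^H}{z_n^H\widehat M_{FP}^{-1}z_n}. \tag{4}$$
Since $r_k\to0$, the spectral measure has no atoms, so $R$ is invertible and $X$ has a density. The data are therefore almost surely in general position, and (4) has a positive definite solution that is unique up to scale [3], [4].

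The matrix $T=M^{-1/2}\widehat M_{FP}M^{-1/2}$ solves (4) for the data $x_n$. Unless stated otherwise, we fix the scale by
$$\operatorname{tr}T=\operatorname{tr}S. \tag{5}$$
The formulas of [1] correspond to the choice $\operatorname{tr}T=m$.

### D. Gaussian tools

We use the following known facts; see [15] for Wiener chaos.

**(G1) Mehler's formula.** Let $f$ be Hilbert-space valued, with $f(e^{i\theta}x)=f(x)$. If $f$ lies in the chaos of order $p$, the expected inner product of $f(x_i)$ and $f(x_j)$ is $|r_{j-i}|^p\,\mathbb E\|f(x_1)\|^2$. Hence, if $f$ has only components of order at least $p$,
$$\mathbb E\|\langle f(x_n)\rangle\|^2\lesssim\delta_p\,\mathbb E\|f(x_1)\|^2.$$

**(G2) Hypercontractivity and Poincaré's inequality.** For Gaussian polynomials of bounded degree, the $L^p$ and $L^2$ norms are comparable, with dimension-free constants. For smooth real $f$, $\operatorname{Var}f(X)\le\mathbb E(df(X)[Y])^2$, where $Y$ is an independent copy of $X$.

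**(G3) Decoupling.** Let $\mathcal B$ be real 4-linear, and write $G=(G^1+\dots+G^4)/2$ with independent standard Gaussian $G^l$. The fourth chaos component of $\mathcal B(G,G,G,G)$ is $16\,\mathbb E[\mathcal B(G^1,\dots,G^4)\mid G]$. Indeed, conditioning maps a Wick product to the Wick product of the conditional expectations.

**(G4) Iterated Khintchine inequality** [16, Thm. 2.4], which goes back to Haagerup and Pisier. Let $Y=\sum g^1_{i_1}\cdots g^4_{i_4}A_{i_1\dots i_4}$, with independent standard Gaussians and with all index ranges and matrix dimensions at most $L$. Then
$$\mathbb E\|Y\|\lesssim\log^2L\,\max_{J\subseteq\{1,\dots,4\}}\|A_{[J]}\|.$$
The flattening $A_{[J]}$ appends the indices $i_l$, $l\in J$, to the row index and the others to the column index. The complex case follows by separating real and imaginary parts.

**(G5) Theorems of Nualart–Peccati and Peccati–Tudor** [15, Thms. 5.2.7, 6.2.3]. Consider finitely many multiple Wiener integrals of fixed orders, with converging covariances. They are jointly asymptotically Gaussian if each kernel $f$, of order $p$, satisfies $\|f\otimes_af\|\to0$ for $1\le a<p$.

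**(G6) Unitary invariance.** If $W$ is traceless Hermitian and its law is invariant under unitary conjugation, then for every test matrix $A$,
$$\mathbb E\big[(\operatorname{tr}AW)^2\,\big|\,\|W\|_F\big]=\|W\|_F^2/(m^2-1).$$

## III. MAIN CONTRIBUTION

### A. Statements

Define
$$\beta_j=\binom{m+1+j}{j}^{-1},\qquad \psi_m(t)=\sum_{j\ge1}\beta_jt^{j+1},\qquad \sigma_m^2=\sum_{k\in\mathbb Z}\psi_m(|r_k|^2).$$
Lemma III.1 shows that $\psi_m(1)=1/m$. Consequently $t^2/(m+2)\le\psi_m(t)\le t^2/m$ on $[0,1]$.

**Theorem III.1** *Assume (A), $D>1/4$ and $m=o(N^{4D-1})$. For every sequence of test matrices,*
$$\frac{\sqrt N}{\sigma_m}\operatorname{tr}\big(A(T-S)\big)\xrightarrow{d}N(0,1). \tag{6}$$
*In particular, for fixed $m$ and $M$,*
$$\sqrt N\operatorname{vec}(\widehat M_{FP}-\widehat M_{SCM})\xrightarrow{d}\mathbb CN(0,\Sigma,\Sigma K),$$
$$\Sigma=\sigma_m^2\Big(M^T\otimes M-\frac1m\operatorname{vec}(M)\operatorname{vec}(M)^H\Big).$$
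*If moreover $D>1/2$ and (5) is replaced by $\operatorname{tr}T=m$, the last convergence holds with $m^{-1}\sum_k|r_k|^2\operatorname{vec}(M)\operatorname{vec}(M)^H$ added to $\Sigma$.*

For the converse, suppose that $r_k\sim c_*k^{-D}$ as $k\to+\infty$, with $c_*>0$ and $D<1/2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel $c_*|s-t|^{-D}$ on $L^2[0,1]$. Fix a $d\times d$ test matrix $A$, bordered with zeros to size $m\ge d$. With independent $\xi_j\sim\mathbb CN(0,I_d)$, put
$$\Xi=\sum_j\lambda_j^2\,\xi_j^HA\xi_j.$$
This variable is not Gaussian, since its fourth cumulant is $6\operatorname{tr}(A^4)\sum_j\lambda_j^8>0$.

**Theorem III.2** *Assume (A) and $r_k\sim c_*k^{-D}$.*

*(a) If $1/4<D<1/3$ and $N^{4D-1}/m\to\vartheta\in[0,\infty)$, then*
$$N^{2D}\operatorname{tr}\big(A(T-S)\big)\xrightarrow{d}\Xi+\Big(\vartheta\sum_k|r_k|^4\Big)^{1/2}\mathcal N,$$
*where $\mathcal N$ is standard normal and independent of $\Xi$.*

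*(b) If $D<1/4$ and $m\to\infty$, the same statistic converges in distribution to $\Xi$.*

*(c) If $D\le1/4$, then for fixed or growing $m$ the statistic $\operatorname{tr}(A(T-S))$ is $O_P(\omega/m)$. For some $c>0$ and all large $N$, its modulus exceeds $c\,\omega/m$ with probability at least $c$. In particular, $\sqrt{mN}\operatorname{tr}(A(T-S))$ is not tight.*

Both theorems follow from one expansion, valid for every $D>0$.

**Theorem III.3** *Under (A), $\;T-S=H+Q+o_P(\omega)$, where*
$$H=\Big\langle\Big(\frac{m+1}{|x_n|^2}-1\Big)(x_nx_n^H)^\circ\Big\rangle,\qquad Q=\frac{(\Delta^2+\Delta\operatorname{tr}\Delta)^\circ}{m+2}.$$

**Remark III.1**

- If $R=I$, then $\sigma_m^2=1/m$. The last statement of Theorem III.1 gives $\frac1mM^T\otimes M+\frac{m-1}{m^2}\operatorname{vec}(M)\operatorname{vec}(M)^H$, which is the covariance found in [1].
- Under (A) and $r_k\sim c_*k^{-D}$, the Gaussian limit at rate $(mN)^{-1/2}$ holds if and only if $D>1/4$ and $m=o(N^{4D-1})$. Necessity follows from Theorem III.2 along a subsequence. For $D\ge1/3$, the condition on $m$ is implied by (A).
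- For $D>1/2$, the ratio of the asymptotic variances of $\operatorname{tr}(A(T-S))$ and $\operatorname{tr}(A\Delta)$ is $\sigma_m^2/\sum_k|r_k|^2\le1/m$. Equality holds only for independent cores. In this model, independence is thus the least favorable case for the approximation.
- For $r_k\sim c_*k^{-D}$ with $D<1/2$, Section III-E shows that $N^D\operatorname{tr}(AS)$ converges in distribution to $\sum_j\lambda_j\xi_j^HA\xi_j$. Since $\omega/m=o(N^{-D})$, so does $N^D\operatorname{tr}(AT)$. Tyler's estimator then loses no efficiency relative to the SCM in estimating shape, even for fixed $m$.

### B. Three lemmas

Put
$$s_n=|x_n|^2,\quad u_n=x_n/|x_n|,\quad q_n=x_n^HS^{-1}x_n,\quad \Gamma=I-S^{-1},\quad e_n=u_n^H\Gamma u_n.$$
Then $q_n=s_n(1-e_n)$ and $\Gamma=\Delta-\Delta S^{-1}\Delta$. By (3), $\max_n|e_n|\le\|\Gamma\|\le2\|\Delta\|\le1/2$ w.h.p.

**Lemma III.1** *For a test matrix $A$, we have $\operatorname{tr}(AH)=\sum_{j\ge1}\langle f_j(x_n)\rangle$, where $f_j$ is phase invariant, lies in the chaos of order $2j+2$, and has variance $\beta_j$. Moreover, $\sum_{j\ge1}\beta_j=1/m$.*

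*Proof:* Let $s\sim\mathrm{Gamma}(m+2)$. Since $\mathbb E(u_1^HAu_1)^2=1/(m(m+1))$, every function $\phi$ satisfies
$$\mathbb E[\phi(s_1)^2(x_1^HAx_1)^2]=\mathbb E\phi(s)^2.$$
The Laguerre polynomials $L_j^{(m+1)}$ form an orthogonal basis for the law of $s$, with squared norms $1/\beta_j$. Weighting this law by $(m+1)/s$ gives $\mathrm{Gamma}(m+1)$. Under the latter, $L_j^{(m+1)}=\sum_{i\le j}L_i^{(m)}$ has mean one. Hence
$$\frac{m+1}s-1=\sum_{j\ge1}\beta_jL_j^{(m+1)}(s),\qquad \sum_{j\ge1}\beta_j=\operatorname{Var}\frac{m+1}s=\frac1m.$$
Take $f_j(x)=\beta_jL_j^{(m+1)}(|x|^2)\,x^HAx$. The factor $x^HAx$ is a harmonic quadratic on $\mathbb R^{2m}$. By Laguerre's differential equation, $f_j$ is therefore an Ornstein–Uhlenbeck eigenfunction of degree $2j+2$. ∎

With (G1) and (2), this gives
$$\mathbb E\|H\|_F^2\lesssim m\delta_4,\qquad Q=O_P(m\delta_2). \tag{7}$$

Next consider the following operator on Hermitian matrices, equipped with the Frobenius norm:
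$$\mathcal T[Z]=(m+1)\langle(u_n^HZu_n)(u_nu_n^H)^\circ\rangle.$$

**Lemma III.2** *We have $\mathcal T[Z]=Z^\circ/m+\mathcal T_2[Z]+\mathcal T_4[Z]$, where*
$$\mathcal T_2[Z]=\frac{(Z\Delta+\Delta Z+\Delta\operatorname{tr}Z)^\circ}{m+2}-\frac{2\operatorname{tr}\Delta}{m(m+2)}Z^\circ,\qquad \mathbb E\|\mathcal T_4\|\lesssim\omega\log^2N.$$

*Proof:* Write $\mathcal T=\langle F(x_n)\rangle$. For $u$ uniform on the complex sphere, $\mathbb E[(u^HZu)(uu^H)^\circ]=Z^\circ/(m(m+1))$ and
$$\mathbb E[(u^HZu)(u^HWu)(uu^H)^\circ]=\frac{(ZW+WZ+Z\operatorname{tr}W+W\operatorname{tr}Z)^\circ}{m(m+1)(m+2)}. \tag{8}$$
So $\mathbb EF[Z]=Z^\circ/m$. By phase invariance, the odd chaos components of $F$ vanish. Its second component is $\mathbb E[F(x')(x'^HWx'-\operatorname{tr}W)]$, with $x'\sim\mathbb CN(0,I)$, evaluated at $W=xx^H-I$. Averaging over $n$ and using (8) gives $\mathcal T_2$. Thus $\mathcal T_4$ collects the orders at least four.

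Let $F^\sharp(x)=|x|^4F(x)/(m(m+1))$, a quartic polynomial. The Hilbert–Schmidt norm of $F$ is at most $m+1$, so
$$\mathbb E\|F-F^\sharp\|_{HS}^2\le(m+1)^2\frac{4m+6}{m(m+1)}\lesssim m.$$
By (G1), replacing $F$ by $F^\sharp$ changes $\mathcal T_4$ by $O(\sqrt{m\delta_4})$ in expected norm.

Apart from the projection $^\circ$, the matrix of $F^\sharp(x)$ is $m^{-1}(\bar x\otimes x)(x\otimes\bar x)^T$. By (G3), it suffices to bound the expected norm of
$$\frac1{mN}\sum_n(G^1\rho_n^1\otimes G^2\rho_n^2)(G^3\rho_n^3\otimes G^4\rho_n^4)^T.$$
Here $\rho_n^l$ is the $n$th column of $R^{1/2}$, conjugated for $l=1,4$.

We apply (G4). Up to permutations of rows and columns, the flattening indexed by $J$ is $(mN)^{-1}$ times a tensor product of five factors. Four of them are $I_m$, $\operatorname{vec}I_m$ or $(\operatorname{vec}I_m)^T$, of norm $1$ or $\sqrt m$. All four have norm $\sqrt m$ only if $J=\{1,2\}$. The fifth factor is
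$$\sum_n\Big(\bigotimes_{l\in J}\rho_n^l\Big)\Big(\bigotimes_{l\notin J}\rho_n^l\Big)^T.$$
The Gram matrices of these two families of vectors have entries of modulus $|r_{j-i}|^{|J|}$ and $|r_{j-i}|^{4-|J|}$. By (1), this factor has norm $\lesssim N(\delta_{|J|}\delta_{4-|J|})^{1/2}$. The flattening therefore has norm $\lesssim m\delta_2$ if $J=\{1,2\}$, and $\lesssim\sqrt{m\delta_4}$ otherwise. ∎

Let $\mathcal T^\circ$ be the restriction of $\mathcal T$ to traceless matrices. On these matrices $\mathcal T_2$ has norm at most $\|\Delta\|$, so
$$\|\mathcal T^\circ-m^{-1}\mathrm{Id}\|\to0\quad\text{in probability.} \tag{9}$$
For real $a_n$, testing against a traceless matrix and applying Cauchy–Schwarz gives
$$\|(m+1)\langle a_n(u_nu_n^H)^\circ\rangle\|_F^2\le(m+1)\|\mathcal T^\circ\|\,\langle a_n^2\rangle. \tag{10}$$
This inequality is deterministic. It holds for any unit vectors, with the corresponding operator.

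**Lemma III.3** *(a) If $m^2\delta_2\to0$, then $\langle e_n^4\rangle=O_P(\delta_2^2)$. (b) If $m\ge N^{1/3}$, then $\langle e_n^2\rangle=O_P(\delta_2)$.*

*Proof of (a):* Fix $n$ and let $\gamma$ be the $n$th column of $R$, so $|\gamma|^2\lesssim N\delta_2$. Write $X=x_n\gamma^H+X'$. The matrix $X'$ is independent of $x_n$, and its rows are independent with covariance $R'=R-\gamma\gamma^H\preceq R$. Then
$$\Delta=\Delta'+x_ny^H+yx_n^H+\frac{|\gamma|^2}N(x_nx_n^H-I),$$
where $\Delta'$ is $X'X'^H/N$ minus its mean, and $y=X'\gamma/N\sim\mathbb CN(0,\nu I)$ with $\nu\lesssim\delta_1\delta_2$.

Condition on $x_n$ and use hypercontractivity. In each fixed $L^p$, uniformly in $n$,
$$|u_n^H\Delta u_n|\lesssim\sqrt{\delta_2}+\sqrt{m\nu}+m\delta_2\lesssim\sqrt{\delta_2},$$
$$|\Delta u_n|\lesssim\sqrt{m\delta_2}+m\sqrt\nu+m\delta_2\lesssim\sqrt{m\delta_2}.$$
W.h.p., $|e_n|\le|u_n^H\Delta u_n|+2|\Delta u_n|^2$ for all $n$. Since $m\delta_2\lesssim\sqrt{\delta_2}$, Markov's inequality proves (a).

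*Proof of (b):* We bound inverse moments of $S$, and then the variance and the mean of $w_n=s_ne_n=s_n-q_n$.

*Inverse moments.* At least $n_0\gtrsim1/\delta_1$ of the $\mu_j$ exceed $1/(2N)$. Thus $S\succeq W_0/(2N)$, where $W_0$ is a standard complex Wishart matrix with $n_0$ degrees of freedom. The diagonal entries of $W_0^{-1}$ are reciprocals of $\mathrm{Gamma}(n_0-m+1)$ variables, and $n_0-m\to\infty$. So each fixed $L^p$ norm of $\|S^{-1}\|$ is eventually at most $2Nm$.

By (3), $\mathbb P(\|\Delta\|>1/2)$ decays faster than every power of $N$. Cauchy–Schwarz then gives $\mathbb E\|S^{-1}\|^p\lesssim1$. This also justifies the Gaussian calculus below: apply it to $(S+\varepsilon I)^{-1}$ and let $\varepsilon\to0$. Since $m\ge N^{1/3}$, we also have $\max_ns_n\lesssim m$ in each $L^p$, and $\min_ns_n\ge m/2$ w.h.p.

*Variance.* The differential of $w_n=x_n^H\Gamma x_n$ in the direction $Y=[y_1,\dots,y_N]$ is
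$$2\operatorname{Re}(x_n^H\Gamma y_n)+\frac2N\operatorname{Re}(x_n^HS^{-1}YX^HS^{-1}x_n).$$
Apply (G2), using $\mathbb E|a^HYb|^2=|a|^2b^HRb$ and $\langle x_nx_n^H\rangle=S$. With Hölder's inequality, this gives
$$\langle\operatorname{Var}w_n\rangle\lesssim\mathbb E\operatorname{tr}(\Delta^2S^{-1})+\frac1{N^2}\mathbb E\big[\|S^{-1}\|^3\max_ns_n\operatorname{tr}(XRX^H)\big]\lesssim m^2\delta_2.$$
Likewise, $\zeta=\operatorname{tr}S^{-1}$ satisfies $\operatorname{Var}\zeta\lesssim N^{-2}\mathbb E\|S^{-2}XR^{1/2}\|_F^2\lesssim m\delta_2$.

*Mean.* Let $P=X^HS^{-1}X$, so that $P_{nn}=q_n$. We have
$$\frac{\partial(S^{-1}X)_{ak}}{\partial X_{aj}}=(S^{-1})_{aa}(I-P/N)_{jk}.$$
Gaussian integration by parts therefore gives $\mathbb EP=R\,\mathbb E[\zeta(I-P/N)]$. With $\zeta_0=\mathbb E\zeta\lesssim m$ and $B=(I+\zeta_0R/N)^{-1}R$, this becomes
$$\mathbb EP=\zeta_0B-N^{-1}B\,\mathbb E[(\zeta-\zeta_0)P].$$
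The $n$th column $b_n$ of $B$ satisfies $b_n^HRb_n\le\|R\|^2$, and $|(BP)_{nn}|\le\|S^{-1}\|\,|Xb_n|\,|x_n|$. Hence
$$|\mathbb Eq_n-\zeta_0B_{nn}|\lesssim m\delta_1\sqrt{m\delta_2}. \tag{11}$$

It remains to show that $B$ has a nearly constant diagonal. The entry $(R^{k+1})_{nn}$ is the sum of $r_{l_0}\cdots r_{l_k}$ over closed walks from $n$, with steps $|l_a|<N$, that stay in $\{1,\dots,N\}$. Without the last constraint, the sum does not depend on $n$.

Put $\ell_n=\min(n,N+1-n)$. A walk that leaves the interval has a step of length at least $\ell_n/(k+1)$, and this step is determined by the other $k$. Such walks contribute at most
$$C(k+1)^{1+D}\ell_n^{-D}(CN\delta_1)^k.$$
Since $\zeta_0\delta_1\to0$, the Neumann series for $B$ gives $|B_{nn}-b|\lesssim\ell_n^{-D}$ for some $b$ independent of $n$.

Finally, $\mathbb Es_n=m$ and $\langle q_n\rangle=m$. Together with (11), this yields
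$$\langle(\mathbb Ew_n)^2\rangle=\langle(\mathbb Eq_n-m)^2\rangle\le\langle|\mathbb Eq_n-\zeta_0b|^2\rangle\lesssim m^2\delta_2.$$
Thus $\langle w_n^2\rangle=O_P(m^2\delta_2)$, and (b) follows from $\min_ns_n\ge m/2$. ∎

### C. Proof of Theorem III.3

*Step 1: one iteration started at the SCM.* Define
$$\Phi=\frac{m+1}m\Big(m\Big\langle\frac{x_nx_n^H}{q_n}\Big\rangle-S\Big).$$
Since $H=(m+1)\langle(u_nu_n^H)^\circ\rangle-\Delta^\circ$,
$$\Phi^\circ-H=(m+1)\Big\langle\frac{e_n}{1-e_n}(u_nu_n^H)^\circ\Big\rangle-\frac{\Delta^\circ}m. \tag{12}$$
We claim that
$$\Phi^\circ=H+Q+o_P(\omega). \tag{13}$$
By passing to subsequences, we may assume that $m$ is constant or tends to infinity, and that one of the following two cases holds.

*Case 1: $D>1/2$ and $m\ge N^{1/3}$.* Here $\delta_2\asymp1/N$ and $\omega\ge\sqrt{m/N}$. By (9), $\|\mathcal T^\circ\|=o_P(1)$. Inequality (10) and Lemma III.3(b) show that the first term in (12) is $o_P(\sqrt{m/N})$. By (2) and (3), both $\|\Delta\|_F/m$ and
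$$\|Q\|_F\le(\|\Delta\|+|\operatorname{tr}\Delta|)\|\Delta\|_F/m$$
are $O_P(N^{-1/2})=o_P(\omega)$. This proves (13).

*Case 2: $D\le1/2$ or $m<N^{1/3}$.* Put $\eta=m\sqrt{\delta_2}$. Then $\eta\log^2N\to0$, the matrices $\Delta$ and $\Gamma$ are $O_P(\eta)$, and $\eta^3/m=o(\omega)$. By Lemma III.2, the right side of (12) equals
$$\frac{(\Gamma-\Delta)^\circ}m+\mathcal T_2[\Gamma]+\mathcal T_4[\Gamma]+V,\qquad V=(m+1)\Big\langle\frac{e_n^2}{1-e_n}(u_nu_n^H)^\circ\Big\rangle.$$
The first term is $-(\Delta^2)^\circ/m+O_P(\eta^3/m)$. The trace norm of $\Gamma-\Delta$ is $O_P(\eta^2)$, so the second term is $\mathcal T_2[\Delta]+O_P(\eta^3/m)$. The third term is $O_P(\eta\,\omega\log^2N)=o_P(\omega)$.

We next show that $V=2Q/m+o_P(m\delta_2)$. If $m\to\infty$, then $V=O_P(\sqrt m\,\delta_2)$ by (9), (10) and Lemma III.3(a), while $Q/m=O_P(\delta_2)$ by (7). If $m$ is constant, then
$$e_n^2/(1-e_n)=(u_n^H\Delta u_n)^2+O(\|\Delta\|^3)$$
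uniformly in $n$. By (G1), $\langle(u_nu_n^H)^{\otimes3}\rangle$ converges in probability to its mean, and (8) with $Z=W=\Delta$ gives the assertion.

Now (13) follows from the identity
$$-\frac{(\Delta^2)^\circ}m+\mathcal T_2[\Delta]+\frac2mQ=Q.$$

*Step 2: whitening by the SCM.* Consider the unit vectors $v_n=S^{-1/2}x_n/\sqrt{q_n}$ and the traceless matrix
$$\Psi=(m+1)\langle(v_nv_n^H)^\circ\rangle=S^{-1/2}\Phi S^{-1/2}.$$
W.h.p., $\|\Phi^\circ-\Psi\|_F\le\|\Phi-\Psi\|_F\lesssim\|\Delta\|\,\|\Psi\|_F$. Hence (7) and (13) give
$$\Psi=H+Q+o_P(\omega)=O_P(\omega). \tag{14}$$

Let $\mathcal K$ be the operator $\mathcal T^\circ$ built from the $v_n$, and put $\kappa=\|\mathcal K-m^{-1}\mathrm{Id}\|$. We show that $\kappa=o_P(1)$. Define a seminorm on Hermitian matrices by $p(Z)^2=(m+1)\langle(u_n^HZu_n)^2\rangle$. Since $(u^HZu)^2\le u^HZ^2u$, w.h.p. we have, for all $Z$,
$$p(Z)^2\le\operatorname{tr}\Big[Z^2\Big(\frac{m+1}mI+H+\Delta^\circ\Big)\Big]\le2\|Z\|_F^2.$$
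Consequently, uniformly over traceless $Z$,
$$\operatorname{tr}(Z\mathcal K[Z])=(1+O(\|\Delta\|))\,p(S^{-1/2}ZS^{-1/2})^2=\operatorname{tr}(Z\mathcal T^\circ[Z])+O(\|\Delta\|)\|Z\|_F^2.$$
Both operators are self-adjoint, so (9) gives $\kappa=o_P(1)$. A spectral gap of this kind also underlies the analysis of independent samples in [5], [8].

*Step 3: the fixed point.* We seek a solution of (4) for the data $v_n$ in the form $(I-Z)^{-1}$, with $Z$ traceless Hermitian and $\|Z\|_F\le1/2$. It suffices to match traceless parts. Indeed, if the two sides differ by $cI$, multiplying by $I-Z$ and taking traces gives $c=0$.

With $a_n=v_n^HZv_n$, the traceless equation is
$$Z=\Psi+\Big(\mathcal K-\frac{\mathrm{Id}}m\Big)[Z]+(m+1)\Big\langle\frac{a_n^2}{1-a_n}(v_nv_n^H)^\circ\Big\rangle-\frac{m+1}m\big(Z^2(I-Z)^{-1}\big)^\circ.$$
W.h.p., $\kappa\le1/4$ and $\|\Psi\|_F\le1/40$. Then $\|\mathcal K\|\le1$, so $(m+1)\langle a_n^2\rangle\le\|Z\|_F^2$. By (10) and $|a_n|\le\|Z\|_F$, the right side differs from $\Psi$ by at most
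$$\kappa\|Z\|_F+5\|Z\|_F^2.$$
It therefore maps the ball $\|Z\|_F\le2\|\Psi\|_F$ continuously into itself. Brouwer's theorem gives a solution, and this solution satisfies $Z=\Psi+o_P(\omega)$.

By equivariance and uniqueness, $T$ is a multiple of
$$T'=S^{1/2}(I-Z)^{-1}S^{1/2}=S+\Psi+o_P(\omega).$$
Since $\Psi$ is traceless, $\operatorname{tr}T'-\operatorname{tr}S=o_P(\sqrt m\,\omega)$. W.h.p., $\operatorname{tr}T'\asymp m$ and $\|T'\|_F\lesssim\sqrt m$. The normalization (5) thus changes $T'$ by $o_P(\omega)$, and (14) completes the proof. ∎

The remainder $T-S-H-Q$ is traceless and its law is unitarily invariant. By (G6) and (7),
$$\operatorname{tr}\big(A(T-S)\big)=\operatorname{tr}(AH)+\operatorname{tr}(AQ)+o_P(\omega/m), \tag{15}$$
where the first two terms are $O_P(\sqrt{\delta_4/m})$ and $O_P(\delta_2)$.

### D. Proof of Theorem III.1

We first treat $H$, assuming only $D>1/4$. We follow the contraction proof of the Breuer–Major theorem ([17], [15, Ch. 7]) and check that it is uniform in $m$.

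Fix $j\ge1$, let $p=2j+2$, and set
$$F_j=(N\beta_j)^{-1/2}\sum_nf_j(x_n).$$
By (G1), $\operatorname{Var}F_j\to\sum_k|r_k|^p$. The kernel of $F_j$ is $N^{-1/2}\sum_nU_n^{\otimes p}\phi$, where $\|\phi\|\le1$ and the $U_n:\mathbb R^{2m}\to\mathbb R^{2mN}$ are isometries with $\|U_i^TU_k\|=|r_{k-i}|$. Its $a$th contraction has squared norm at most
$$\frac1{N^2}\sum_{i,i',k,k'}|r_{i-i'}|^a|r_{k-k'}|^a|r_{i-k}|^{p-a}|r_{i'-k'}|^{p-a}\lesssim N\delta_a\delta_{p-a}. \tag{16}$$
To obtain this bound, use $|r_{i-i'}|^a|r_{i-k}|^{p-a}\le|r_{i-i'}|^p+|r_{i-k}|^p$, sum over $i$, and apply (1). The bound tends to zero, because $pD>1$ implies $\min(aD,1)+\min((p-a)D,1)>1$.

By (G5), any finitely many $F_j$ are asymptotically independent Gaussians. They are also asymptotically independent of any fixed number of entries of the vectors $g_1,g_2,\dots$, which lie in the first chaos.

We have $\sqrt N\operatorname{tr}(AH)/\sigma_m=\sum_j(\sqrt{\beta_j}/\sigma_m)F_j$ and, for every $m\ge2$,
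$$\beta_j/\sigma_m^2\le m\beta_j\le4\binom{j+3}3^{-1}.$$
The series can therefore be truncated uniformly in $L^2$. Since $\sigma_m^2=\sum_j\beta_j\sum_k|r_k|^{2j+2}$, we obtain
$$\sqrt N\operatorname{tr}(AH)/\sigma_m\xrightarrow{d}N(0,1). \tag{17}$$

Under the hypotheses of the theorem, $\sigma_m^2\asymp1/m$, $\delta_4\asymp1/N$ and $mN\delta_2^2\to0$. The last limit is the condition $m=o(N^{4D-1})$ if $D<1/2$, and follows from (A) otherwise. The last two terms in (15) are thus $o_P((mN)^{-1/2})$, which proves (6).

For fixed $m$, the vector statement follows by the Cramér–Wold device. The pseudo-covariance is $\Sigma K$ because the limit matrix is Hermitian.

Finally, let $m$ be fixed and $D>1/2$. Then
$$\frac{mT}{\operatorname{tr}S}-S=T-S-\frac{\operatorname{tr}\Delta}mI+o_P(N^{-1/2}).$$
The variable $\sqrt N\operatorname{tr}\Delta/m$ lies in the second chaos, and its variance tends to $m^{-1}\sum_k|r_k|^2$. Bound (16) applies with $p=2$, since $2D>1$. By (G5), this variable is asymptotically Gaussian and independent of the $F_j$. This gives the additional covariance term. ∎

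### E. Proof of Theorem III.2

Expand $Q$ by Wick's formula, using $\Delta=\sum_j\mu_j(g_jg_j^H-I)$. Double contractions give multiples of $I$. Modulo multiples of $I$, single contractions give $m\sum_j\mu_j^2g_jg_j^H$ from $\Delta^2$, and $2\sum_j\mu_j^2g_jg_j^H$ from $\Delta\operatorname{tr}\Delta$. Hence
$$Q=Q_2+Q_4,\qquad Q_2=\sum_j\mu_j^2(g_jg_j^H)^\circ,$$
with $Q_4$ in the fourth chaos.

The matrices $S_{ab}=G^aR(G^b)^H/N$, $a\ne b$, have uncorrelated centered entries of variance $\lesssim\delta_2$. By (G3),
$$\mathbb E\|Q_4\|_F^2\lesssim m^{-2}\,\mathbb E\|S_{12}S_{34}+S_{12}\operatorname{tr}S_{34}\|_F^2\lesssim m\delta_2^2.$$
Then (G6) gives
$$\mathbb E(\operatorname{tr}AQ_4)^2\lesssim\delta_2^2/m. \tag{18}$$

The numbers $N^D\mu_j$ are the nonzero eigenvalues of the step kernel $N^Dr_{\lceil Nt\rceil-\lceil Ns\rceil}$ on $[0,1]^2$. This kernel is dominated by $C|s-t|^{-D}$ and converges almost everywhere to $c_*|s-t|^{-D}$. For $D<1/2$ it therefore converges in $L^2$. By the Hoffman–Wielandt inequality, $(N^D\mu_j)_j\to(\lambda_j)_j$ in $\ell^2$. This gives the limit of $N^D\operatorname{tr}(AS)$ stated in Remark III.1. It also gives
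$$N^{2D}\operatorname{tr}(AQ_2)-\sum_{j\le N}\lambda_j^2g_j^HAg_j\to0\quad\text{in }L^2. \tag{19}$$

In cases (a) and (b), $m\to\infty$ and $\omega/m\lesssim N^{-2D}$. By (15) and (18), only $H$ and $Q_2$ can contribute to the limit.

In case (a), $m\sigma_m^2\to\sum_k|r_k|^4$. By (17), $N^{2D}\operatorname{tr}(AH)$ converges to a centered Gaussian of variance $\vartheta\sum_k|r_k|^4$. As shown in Section III-D, it is asymptotically independent of each finite truncation of the series in (19). This proves (a).

In case (b), $\operatorname{tr}(AH)=O_P(N^{-2D}/\sqrt m)$ is negligible, and (19) gives the limit $\Xi$.

In case (c), the upper bound follows from (15). Since $\delta_6=o(\delta_4)$, Lemma III.1 and (G1) give
$$\operatorname{tr}\big(A(T-S)\big)=\Pi+o_P(\omega/m),\qquad \Pi=\langle f_1(x_n)\rangle+\operatorname{tr}(AQ).$$
The second chaos component of $\Pi$ is $\operatorname{tr}(AQ_2)$, so $\|\Pi\|_{L^2}\gtrsim\delta_2$ by (19). Also,
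$$\operatorname{Var}\langle f_1(x_n)\rangle=\frac1{(m+2)N^2}\sum_{i,j}|r_{j-i}|^4\asymp\frac{\delta_4}m,$$
so $\|\Pi\|_{L^2}\ge c\sqrt{\delta_4/m}-C\delta_2$. Together these bounds give $\|\Pi\|_{L^2}\gtrsim\omega/m$.

Since $\Pi$ is a Gaussian polynomial of degree four, hypercontractivity and the Paley–Zygmund inequality give the stated lower bound in probability. Finally, $\sqrt{mN}\,\omega/m\ge\sqrt{N\delta_4}\to\infty$. ∎

## IV. EXAMPLES

The values in this section are computed from the theorems; no Monte Carlo experiments are reported.

For autoregressive cores, $r_k=\rho^{|k|}$ with $0\le\rho<1$. Theorem III.1 applies for all $2\le m\le N/\log^5N$, with
$$\sigma_m^2=\frac1m+\sum_{j\ge1}\beta_j\frac{2\rho^{2j+2}}{1-\rho^{2j+2}}.$$
For $m=5$ and $\rho=1/2$, we get $\sigma_m^2\approx0.220$ and $\sum_k|r_k|^2=5/3$. The variance ratio of Remark III.1 is about $0.132$, compared with $0.2$ under independence.

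For fractional Gaussian noise with Hurst index $h\in(1/2,1)$, we have $D=2-2h$. Under (A), the statistics have the following orders.

| Range | $\operatorname{tr}(A\Delta)$ | $\operatorname{tr}(A(T-S))$ | Limit of the difference |
|---|---|---|---|
| $h<3/4$ | $N^{-1/2}$ | $(mN)^{-1/2}$ | Gaussian |
| $3/4<h\le5/6$ | $N^{2h-2}$ | $(mN)^{-1/2}$ | Gaussian |
| $5/6<h<7/8$, $m\ll N^{7-8h}$ | $N^{2h-2}$ | $(mN)^{-1/2}$ | Gaussian |
| $5/6<h<7/8$, $m\gg N^{7-8h}$ | $N^{2h-2}$ | $N^{4h-4}$ | $\Xi$ |
| $h>7/8$ | $N^{2h-2}$ | $N^{4h-4}$ | $\Xi$ if $m\to\infty$ |

## V. CONCLUSION

Tyler's estimator can be approximated by the SCM of its Gaussian cores without independence of the samples. For stationary separable cores satisfying (A), the difference keeps its Gaussian limit and its rate $(mN)^{-1/2}$ when $D>1/4$ and $m=o(N^{4D-1})$. For power-law correlations, these conditions are necessary. Non-separable covariances and dimensions beyond (A), including $m$ proportional to $N$, are not covered.

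## REFERENCES

[1] G. Drašković and F. Pascal, "New properties for Tyler's covariance matrix estimator," *Asilomar Conf. Signals, Systems and Computers*, 2016, hal-01634293.

[2] G. Drašković and F. Pascal, "New insights into the statistical properties of M-estimators," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[3] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

[4] E. Ollila, D. E. Tyler, V. Koivunen, and H. V. Poor, "Complex elliptically symmetric distributions: Survey, new results and applications," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[5] L. Dümbgen, "On Tyler's M-functional of scatter in high dimension," *Ann. Inst. Statist. Math.*, vol. 50, 1998.

[6] T. Zhang, X. Cheng, and A. Singer, "Marčenko–Pastur law for Tyler's M-estimator," *J. Multivariate Anal.*, vol. 149, 2016.

[7] E. Romanov, G. Kur, and B. Nadler, "Tyler's and Maronna's M-estimators: Non-asymptotic concentration results," *J. Multivariate Anal.*, vol. 196, 2023.

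[8] W. C. Franks and A. Moitra, "Rigorous guarantees for Tyler's M-estimator via quantum expansion," *COLT*, PMLR 125, 2020.

[9] A. Ramachandran and L. C. Lau, "Optimal bounds for Tyler's M-estimator for elliptical distributions," *ALT*, PMLR 313, 2026.

[10] G. Frahm, K. Nordhausen, and H. Oja, "M-estimation with incomplete and dependent multivariate data," *J. Multivariate Anal.*, vol. 176, 2020.

[11] I. Nourdin and G. Zheng, "Asymptotic behavior of large Gaussian correlated Wishart matrices," arXiv:1804.06220.

[12] J. Beran, "M estimators of location for Gaussian and related processes with slowly decaying serial correlations," *J. Amer. Statist. Assoc.*, vol. 86, 1991.

[13] H. L. Koul and D. Surgailis, "Asymptotic expansion of M-estimators with long-memory errors," *Ann. Statist.*, vol. 25, 1997.

[14] C. Lévy-Leduc, H. Boistard, E. Moulines, M. S. Taqqu, and V. A. Reisen, "Robust estimation of the scale and of the autocovariance function of Gaussian short- and long-range dependent processes," *J. Time Series Anal.*, vol. 32, 2011.

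[15] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[16] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel, "Matrix chaos inequalities and chaos of combinatorial type," arXiv:2412.18468.

[17] P. Breuer and P. Major, "Central limit theorems for non-linear functionals of Gaussian fields," *J. Multivariate Anal.*, vol. 13, 1983.
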